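# A recursive Halpern–Tseng method for weak Minty inclusion problems with fixed point constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove strong convergence of an inertial Halpern–Tseng method for a consistent finite system of inclusions $0\in(N_i+M_i)x$ and fixed point problems for relatively nonexpansive mappings. The $M_i$ are maximal monotone, but the Lipschitz operators $N_i$ need not be monotone. The setting is a reflexive Banach space with a strongly convex function whose gradient is uniformly continuous on bounded sets. Each sum must satisfy a weak Minty condition, together with either a hypomonotonicity bound or a resolvent estimate. In Hilbert spaces this covers every $\rho$-cohypomonotone sum that satisfies an angle bound, for any Lipschitz constant $L$. The earlier forward–backward methods known to us require $\rho L<1$. We show that the angle bound cannot be omitted. In Hilbert spaces an iteration has cost polynomial in $\rho L$, and the degree is optimal among linear-span methods up to an absolute factor.

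## 1 Introduction

Let $\mathcal X$ be a real reflexive Banach space with dual $\mathcal X^*$, and write $F(T)$ for the fixed point set of $T:\mathcal X\to\mathcal X$. A standard way to approximate a fixed point in norm is the anchored iteration of Halpern [11],
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)Tx_k. \tag{1}$$
The inclusion problem asks for a point $x$ with
$$0\in Ax,\qquad A=N+M, \tag{2}$$
where $N:\mathcal X\to\mathcal X^*$ is $L$-Lipschitz and $M$ is maximal monotone. For monotone $N$ on a Hilbert space, Tseng [24] solved (2) using only values of $N$ and resolvents of $M$. Banach space methods of this kind appear in [1, 13, 22]. Recent work such as [16] relaxes Lipschitz continuity but keeps monotonicity.

Ogwo, Zinsou, Abass and Oyewole [18] studied the problem of finding a point of
$$\Gamma=\bigcap_{i=1}^m\big(F(T_i)\cap(N_i+M_i)^{-1}0\big), \tag{3}$$
with $T_i$ relatively nonexpansive. Given a strongly convex function $g$, they combined inertia and (1) with the steps
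$$\begin{aligned}y_{k,i}&=(\nabla g+\lambda_kM_i)^{-1}(\nabla g(w_k)-\lambda_kN_iw_k),\\ z_{k,i}&=\nabla g^*\big(\nabla g(y_{k,i})-\lambda_k(N_iy_{k,i}-N_iw_k)\big),\end{aligned} \tag{4}$$
reducing $\lambda_k$ adaptively. Their Theorem 4.7 asserts strong convergence to the Bregman projection $\Pi_\Gamma(x_0)$. It assumes that every $N_i$ is monotone and that $\nabla g$ is weakly sequentially continuous.

Our aim is to weaken monotonicity. In a Hilbert space, $A$ is called *$\rho$-cohypomonotone* if
$$\langle x-y,u-v\rangle\ge-\rho\|u-v\|^2\qquad(u\in Ax,\ v\in Ay). \tag{5}$$
The *weak Minty condition* requires this only when one of the two pairs is a solution pair $(p,0)$. Proximal methods for nonmonotone operators of this type were developed in [6, 9, 12], and in reflexive Banach spaces by Gárciga Otero and Iusem [10]. They presuppose exact or approximate resolvents of a nonmonotone operator.

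Methods that use only $N$ and the resolvent of $M$ have required $\rho L$ to be small:

- Diakonikolas, Daskalakis and Jordan [7] treated $\rho L<1/8$, with $M=0$.
- Lee and Kim [14] and Pethick et al. [19] reached $\rho L<1/2$.
- Alacaoglu, Kim and Wright [2] reached $\rho L<1$; see also [20]. This is the largest range known to us.

The difficulty is that (5) calls for a step longer than $\rho$, whereas (4) calls for a step shorter than $1/L$.

We keep the long step. When it fails Tseng's test, we apply the same procedure recursively to a more strongly regularized problem. This gives the following results.

1. Theorem 4.5 gives strong convergence to $\Pi_\Gamma(x_0)$ under Assumption 3.1. That assumption includes every problem covered by [18, Theorem 4.7]. It requires neither monotonicity of $N_i$ nor weak sequential continuity of $\nabla g$.
2. In Hilbert spaces it suffices that each sum satisfy (5) for **some finite $\rho$**, together with
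$$\langle x-y,u-v\rangle\ge-\theta\|x-y\|\|u-v\|\qquad(u\in Ax,\ v\in Ay) \tag{6}$$
for **some $\theta\in[0,1)$**. There is no restriction on $\rho L$, and a variant of the method needs no knowledge of $\rho$, $\theta$ or $L$ (Corollary 4.6). If (5) holds with $\rho L<1$, then (6) is automatic.
3. For $\theta=1$, every deterministic method fails on some problem in a nonseparable Hilbert space. For $\theta<1$, our cost per iteration is polynomial in $\rho L$, with degree of order $(1-\theta^2)^{-1/2}$. No linear-span method achieves the same residual reduction with a degree of smaller order.

Our acceptance test is a relative error criterion in the tradition of Solodov and Svaiter [23], used without monotonicity in [10, 12, 20]. The recursion is an algorithmic form of the classical method of continuity. Recursive regularization was used for convex problems in [3].

Section 2 collects the tools, Section 3 describes the method, and Section 4 proves convergence. Section 5 treats saddle point problems. Section 6 contains examples and lower bounds, and Section 7 concludes.

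## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $G(A)$ for the graph of $A$, and $[t]_+=\max\{t,0\}$.

Throughout, $g:\mathcal X\to\mathbb R$ is differentiable and $\eta$-strongly convex, and $\nabla g$ is uniformly continuous on bounded sets. Then $\nabla g$ is bounded on bounded sets and is a bijection onto $\mathcal X^*$. Its inverse $\nabla g^*$ is $1/\eta$-Lipschitz. The Bregman distance $P_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$ satisfies
$$\frac\eta2\|x-y\|^2\le P_g(x,y)\le\frac1{2\eta}\|\nabla g(x)-\nabla g(y)\|^2 \tag{7}$$
and
$$P_g(p,x)=P_g(p,y)+P_g(y,x)+\langle y-p,\nabla g(x)-\nabla g(y)\rangle. \tag{8}$$
If $\nabla g(u)=\sum_it_i\nabla g(x_i)$ is a convex combination, then (8) gives
$$P_g(p,u)=\sum_it_i\big(P_g(p,x_i)-P_g(u,x_i)\big). \tag{9}$$
For a nonempty closed convex set $C$, the unique minimizer of $P_g(\cdot,x)$ on $C$ is denoted by $\Pi_C(x)$.

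**Definition 2.1** A mapping $T$ is *relatively nonexpansive* if

(i) $F(T)\ne\emptyset$;

(ii) $P_g(p,Tx)\le P_g(p,x)$ for all $p\in F(T)$ and $x\in\mathcal X$;

(iii) $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $p\in F(T)$.

In this case $F(T)=\bigcap_x\{p:P_g(p,Tx)\le P_g(p,x)\}$. Each inequality is affine in $p$, so $F(T)$ is closed and convex.

**Definition 2.2** A point $p$ is an *asymptotic zero* of $A:\mathcal X\to2^{\mathcal X^*}$ if there are $(y_n,v_n)\in G(A)$ with $y_n\rightharpoonup p$ and $v_n\to0$. For $\rho\ge0$, we call $A$ a *$\rho$-weak Minty operator* if every asymptotic zero $p$ satisfies
$$\big\langle\nabla g^*(\nabla g(y)+\rho v)-p,\ v\big\rangle\ge0\qquad\text{for all }(y,v)\in G(A). \tag{10}$$

**Definition 2.3** For $\gamma>0$ and $K\ge1$, we consider two properties of $A$.

**(H)** $A+\ell\nabla g$ is monotone for some $\ell\in[0,1/\gamma)$.

**(S)** For all $(x,u),(y,v)\in G(A)$ and $0<t\le\gamma$,
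$$\|\nabla g(x)-\nabla g(y)\|\le K\|\nabla g(x)-\nabla g(y)+t(u-v)\|.$$

Property (H) is hypomonotonicity relative to $g$. Property (S) is a nonlinear version of the resolvent bound for sectorial linear operators.

**Lemma 2.4** *Let $\mathcal X$ be a Hilbert space and $g=\frac12\|\cdot\|^2$.*

*(i) If (5) holds, then $A$ is a $\rho$-weak Minty operator.*

*(ii) Inequality (6) holds if and only if (S) holds for every $\gamma>0$ with $K=(1-\theta^2)^{-1/2}$.*

*(iii) If $A$ is as in (2) and (5) holds with $\rho L<1$, then (6) holds with $\theta=\sqrt{\rho L}$.*

*Proof* For (i), let $n\to\infty$ in $\langle y-y_n,v-v_n\rangle\ge-\rho\|v-v_n\|^2$.

For (ii) and (iii), put $h=x-y$ and $d=u-v$. Only the case $\langle h,d\rangle<0$ needs attention. Then
$$\min_{t>0}\|h+td\|^2=\|h\|^2-\langle h,d\rangle^2/\|d\|^2,$$
which proves (ii). In (iii), $-\langle h,d\rangle$ is bounded by both $L\|h\|^2$ and $\rho\|d\|^2$, hence by their geometric mean. □

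**Lemma 2.5** *Let $C$ be monotone and $s>0$. Then $C$ is maximal monotone if and only if $C+s\nabla g$ is onto. In that case $(C+s\nabla g)^{-1}$ is single-valued and $1/(s\eta)$-Lipschitz.*

*Proof* Adding a continuous, bounded, everywhere defined monotone operator preserves maximality, and a coercive maximal monotone operator on a reflexive space is onto [5, Chapter 2]. This gives surjectivity. Strong monotonicity gives the Lipschitz bound.

Conversely, let $(x,u)$ be monotonically related to $G(C)$. Choose $(y,v)\in G(C)$ with $v+s\nabla g(y)=u+s\nabla g(x)$. Then $0\le\langle x-y,u-v\rangle\le-s\eta\|x-y\|^2$, so $(x,u)=(y,v)$. □

The next lemma is an inertial variant of a familiar argument; compare [15].

**Lemma 2.6** *Let $a_k\ge0$, $\tau\in[0,1)$, and $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Suppose that $\{c_k\}$ is bounded above and that, for all large $k$,*
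$$a_{k+1}-a_k\le\tau[a_k-a_{k-1}]_++\alpha_k(c_k-a_k).$$
*Then $\limsup a_k\le\max\{0,\limsup c_k\}$.*

*Proof* Put $\delta_k=[a_k-a_{k-1}]_+$. Since $\delta_{k+1}\le\tau\delta_k+O(\alpha_k)$, we have $\delta_k\to0$.

Fix $c>c'>\max\{0,\limsup c_k\}$. Suppose that $n$ is large and $a_j\ge c$ for $n\le j\le k$. For these $j$ we have $a_{j+1}-a_j\le\tau\delta_j-(c-c')\alpha_j$, and in particular $\delta_{j+1}\le\tau\delta_j$. Summing gives
$$a_{k+1}\le a_{n-1}+\frac{\delta_n}{1-\tau}-(c-c')\sum_{j=n}^k\alpha_j.$$
Hence every run of terms $a_j\ge c$ is finite. If a run begins at a large $n$, so that $a_{n-1}<c$, its terms are at most $c+\delta_n/(1-\tau)$. Thus $\limsup a_k\le c$. □

## 3 Proposed method

**Assumption 3.1** The following hold for $i=1,\dots,m$.

*Assumption A*

(A1) $g$ is differentiable and $\eta$-strongly convex, and $\nabla g$ is uniformly continuous on bounded sets.

(A2) $N_i:\mathcal X\to\mathcal X^*$ is $L_i$-Lipschitz and $M_i$ is maximal monotone. We put $A_i=N_i+M_i$.

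(A3) There are $0\le\rho_i<\gamma_i$ and $K_i\ge1$ such that $A_i$ is a $\rho_i$-weak Minty operator and satisfies (H) or (S) with $\gamma=\gamma_i$, $K=K_i$.

(A4) $T_i:\mathcal X\to\mathcal X$ is relatively nonexpansive.

(A5) The set $\Gamma$ in (3) is nonempty.

*Assumption B*

(B1) $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $0<\epsilon_k=o(\alpha_k)$.

(B2) $\beta_{k,0},\dots,\beta_{k,m}\in(0,1)$ have sum $1$, and $\liminf_k\beta_{k,0}\beta_{k,i}>0$.

(B3) $\tau,\mu\in(0,1)$, and $\mu\le1/5$ if (S) is used in (A3).

We first describe the step for one operator $A=N+M$, omitting the index $i$. Set
$$\kappa=1+\frac\mu K,\qquad s_0=0,\qquad s_j=\frac{\kappa^{j-1}}\gamma\ \ (j\ge1),\qquad\lambda_j=\frac1{s_{j+1}-s_j}. \tag{11}$$
Thus $\lambda_0=\gamma$, and $\lambda_j=K\gamma\kappa^{1-j}/\mu$ for $j\ge1$. Also set $r_0=\rho$ and $r_j=0$ for $j\ge1$.

The following procedure takes one step from $x$ towards a zero of $A+s_j\nabla g-\omega$.

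**Procedure 3.2** Recursive Tseng step $\mathcal S_j(x,\omega)$, for $x\in\mathcal X$ and $\omega\in\mathcal X^*$

Put $\omega'=\omega+\nabla g(x)/\lambda_j$. Generate candidates $(y^n,v^n)\in G(A)$ one at a time.

**Forward–backward candidate:**
$$y^0=(s_{j+1}\nabla g+M)^{-1}(\omega'-Nx),\qquad v^0=\omega'-s_{j+1}\nabla g(y^0)+Ny^0-Nx. \tag{12}$$

**Further candidates:** Starting from $x^0=x$, compute
$$(y^n,v^n,x^n)=\mathcal S_{j+1}(x^{n-1},\omega'),\qquad n=1,2,\dots \tag{13}$$

**Test:** For each candidate $(y,v)$, compute
$$\begin{gathered}b=v+s_j\nabla g(y)-\omega,\qquad\hat y=\nabla g^*(\nabla g(y)+r_jb),\\ e=\nabla g(y)+\lambda_jb-\nabla g(x)=\lambda_j\big(v+s_{j+1}\nabla g(y)-\omega'\big).\end{gathered} \tag{14}$$
Stop at the first candidate with
$$\|e\|\le\mu\eta\|x-\hat y\|, \tag{15}$$
and return $(y,v,z)$, where $z=\nabla g^*(\nabla g(\hat y)-e)$.

**Algorithm 3.3** Inertial Halpern method with recursive Tseng steps

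**Initialization:** Take any $x_0,x_1\in\mathcal X$. For $k=1,2,\dots$, perform the following steps.

**Step 1:** Pick $\tau_k\in[0,\tau]$ with
$$\tau_kP_g(x_k,x_{k-1})\le\epsilon_k,\qquad\tau_k^2\|\nabla g(x_k)-\nabla g(x_{k-1})\|^2\le\epsilon_k, \tag{16}$$
and put $w_k=\nabla g^*\big(\nabla g(x_k)+\tau_k(\nabla g(x_k)-\nabla g(x_{k-1}))\big)$.

**Step 2:** For each $i$, let $(y_{k,i},v_{k,i},z_{k,i})$ be the output of $\mathcal S_0(w_k,0)$ for the operator $A_i$.

**Step 3:** Put $u_k=\nabla g^*\big(\beta_{k,0}\nabla g(w_k)+\sum_{i=1}^m\beta_{k,i}\nabla g(T_iz_{k,i})\big)$.

**Step 4:** Put $x_{k+1}=\nabla g^*\big(\alpha_k\nabla g(x_0)+(1-\alpha_k)\nabla g(u_k)\big)$.

**Remark 3.4** (i) The operator $A_i$ is accessed only in (12), through one Bregman resolvent of $M_i$ and two values of $N_i$. The numbers $\rho_i,\gamma_i,K_i$ are inputs, but $L_i$ is not.

(ii) The hypotheses of [18] imply Assumption A. For (A1), a convex function that is bounded and uniformly Fréchet differentiable on bounded sets has a gradient that is uniformly continuous on bounded sets [21]. If $N_i$ is monotone, (A3) holds with $\rho_i=\ell=0$ and arbitrary $\gamma_i,K_i$. When $\rho_i=0$ and the first candidate is accepted, Step 2 is exactly (4) with step size $\gamma_i$.

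## 4 Convergence analysis

In Lemmas 4.1–4.4, Assumption 3.1 is in force and $A$ is one of the $A_i$.

**Lemma 4.1** *Suppose that $\mathcal S_j(x,\omega)$ returns $(y,v,z)$, and let $b,\hat y$ be as in (14). Then*
$$\begin{gathered}\nabla g(x)-\nabla g(z)=(\lambda_j-r_j)b,\\ \|\nabla g(x)-\nabla g(z)\|\le2\|\nabla g(x)-\nabla g(\hat y)\|.\end{gathered} \tag{17}$$
*If $\langle\hat y-p,b\rangle\ge0$, then*
$$P_g(p,z)\le P_g(p,x)-(1-\mu^2)P_g(\hat y,x). \tag{18}$$

*Proof* The identity in (17) follows from (14) and the definition of $z$. The inequality follows because (15) implies $\|e\|\le\mu\|\nabla g(x)-\nabla g(\hat y)\|$.

Applying (8) twice gives
$$P_g(p,x)-P_g(p,z)=P_g(\hat y,x)-P_g(\hat y,z)+(\lambda_j-r_j)\langle\hat y-p,b\rangle.$$
The last term is nonnegative, since $\lambda_j>r_j$. By (7) and (15),
$$P_g(\hat y,z)\le\|e\|^2/(2\eta)\le\mu^2P_g(\hat y,x).\qquad\square$$

Apply (17) to the calls in (13), where $r_{j+1}=0$. By (14), the error $e$ of the candidate $(y^n,v^n)$ at level $j$ is
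$$e^n=\frac{\lambda_j}{\lambda_{j+1}}\big(\nabla g(x^{n-1})-\nabla g(x^n)\big),\qquad n\ge1. \tag{19}$$

**Lemma 4.2** *For every $j\ge1$ and $\omega\in\mathcal X^*$, there is a point $p$ with $\omega\in Ap+s_j\nabla g(p)$. In case (S), any output $(y,v,z)$ of $\mathcal S_j(x,\omega)$ satisfies*
$$\|\nabla g(y)-\nabla g(p)\|\le\frac D4,\qquad\|\nabla g(z)-\nabla g(p)\|\le\frac D2, \tag{20}$$
*where $D=\|\nabla g(x)-\nabla g(p)\|$.*

*Proof* For $s>L/\eta$, the map $y\mapsto(s\nabla g+M)^{-1}(\omega-Ny)$ is a contraction. Hence $A+s\nabla g$ is onto for all large $s$.

In case (H), Lemma 2.5 shows first that $A+\ell\nabla g$ is maximal monotone, and then that $A+s\nabla g$ is onto for every $s>\ell$. This includes $s_j\ge1/\gamma$.

In case (S), define $R_j=\nabla g\circ(A+s_j\nabla g)^{-1}$ for $j\ge1$. By (S), this map is single-valued and $K/s_j$-Lipschitz on its domain. Suppose that $R_{j+1}$ is everywhere defined. Then
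$$\Phi(\xi)=R_{j+1}(\omega+\xi/\lambda_j)$$
has Lipschitz constant at most $K/(\lambda_js_{j+1})=\mu/\kappa\le1/5$. Its fixed point $\nabla g(p)$ satisfies $\omega\in Ap+s_j\nabla g(p)$. Downward induction shows that every $R_j$ with $j\ge1$ is everywhere defined.

Finally, (14) says that $\nabla g(y)=\Phi(\nabla g(x)+e)$. Put $a=\|\nabla g(y)-\nabla g(p)\|$. Since $\hat y=y$, the contraction property and (15) give
$$a\le(D+\|e\|)/5,\qquad\|e\|\le(D+a)/5.$$
Thus $\max\{a,\|e\|\}\le D/4$. As $\nabla g(z)=\nabla g(y)-e$, this proves (20). □

**Lemma 4.3** *Every call $\mathcal S_j(x,\omega)$ terminates.*

*Proof* The candidate (12) has error $\lambda_j(Ny^0-Nx)$. It is therefore accepted whenever $j\ge1$ and $\lambda_jL\le\mu\eta$, which holds for all large $j$.

We proceed by downward induction. Assume that every call at level $j+1$ terminates, and suppose that $\mathcal S_j(x,\omega)$ rejects all its candidates. By Lemma 4.2, the operator $B=A+s_{j+1}\nabla g-\omega'$ has a zero $p$.

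We claim that $\nabla g(x^{n-1})-\nabla g(x^n)\to0$. In case (S), this follows from (20). In case (H), $B$ is monotone, so (18) gives
$$P_g(p,x^n)\le P_g(p,x^{n-1})-(1-\mu^2)P_g(y^n,x^{n-1}).$$
Hence $\{x^n\}$ is bounded and $y^n-x^{n-1}\to0$. The claim follows from (A1) and (17).

By (19), $e^n\to0$. Since (15) fails for every $n$, we get $\hat y^n\to x$. Then (14) yields
$$(\lambda_j-r_j)b^n=\nabla g(x)-\nabla g(\hat y^n)+e^n\to0.$$
Consequently $b^n\to0$, $y^n\to x$ and $v^n\to\omega-s_j\nabla g(x)$.

The graph of $N+M$ is norm closed, so $\omega\in Ax+s_j\nabla g(x)$. Equivalently, $\omega'-Nx\in Mx+s_{j+1}\nabla g(x)$. But then $y^0=x$, so the first candidate has zero error and is accepted. This is a contradiction. □

**Lemma 4.4** *Every asymptotic zero of $A$ is a zero, and $A^{-1}0$ is closed and convex.*

*Proof* Let $Z$ be the set of all $p$ satisfying (10). It is closed and convex. It contains all asymptotic zeros, and hence all zeros. It remains to show that $Z\subset A^{-1}0$.

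Let $p\in Z$. By Lemma 4.3, $\mathcal S_0(p,0)$ returns some $(y,v,z)$. Here $b=v$, so (18) applies with $x=p$ and forces $z=\hat y=p$. By (17), $v=0$. Therefore $y=\hat y=p$ and $0\in Ap$. □

We can now prove the main result.

**Theorem 4.5** *Under Assumption 3.1, Algorithm 3.3 is well defined, $\Gamma$ is closed and convex, and $\{x_k\}$ converges strongly to $\bar x=\Pi_\Gamma(x_0)$.*

*Proof* The first two assertions follow from Lemmas 4.3 and 4.4 and the observation after Definition 2.1.

Put $a_k=P_g(\bar x,x_k)$ and $\epsilon_k'=(1+\frac1{2\eta})\epsilon_k$. By (8), (7) and (16),
$$\begin{aligned}P_g(\bar x,w_k)&=a_k+\tau_k(a_k-a_{k-1})+\tau_kP_g(x_k,x_{k-1})+P_g(x_k,w_k)\\&\le a_k+\tau[a_k-a_{k-1}]_++\epsilon_k'.\end{aligned}$$

Let $\hat y_{k,i}=\nabla g^*(\nabla g(y_{k,i})+\rho_iv_{k,i})$. By (10), inequality (18) applies in Step 2 with $p=\bar x$. Together with (9) and (A4), it gives
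$$P_g(\bar x,u_k)\le P_g(\bar x,w_k)-d_k, \tag{21}$$
where
$$d_k=\beta_{k,0}P_g(u_k,w_k)+\sum_{i=1}^m\beta_{k,i}\big[P_g(u_k,T_iz_{k,i})+(1-\mu^2)P_g(\hat y_{k,i},w_k)\big].$$
Applying (9) to Step 4, we obtain
$$a_{k+1}\le\alpha_k\big(P_g(\bar x,x_0)-P_g(x_{k+1},x_0)\big)+(1-\alpha_k)P_g(\bar x,u_k).$$
These estimates combine to
$$a_{k+1}-a_k\le\tau[a_k-a_{k-1}]_++\alpha_k(c_k-a_k), \tag{22}$$
with
$$c_k=P_g(\bar x,x_0)-P_g(x_{k+1},x_0)+\frac{\epsilon_k'-(1-\alpha_k)d_k}{\alpha_k}.$$

The sequence $\{c_k\}$ is bounded above, so $\{a_k\}$ is bounded by Lemma 2.6. Thus $\{x_k\}$, $\{w_k\}$ and $\{u_k\}$ are bounded. Step 4 then gives $x_{k+1}-u_k\to0$.

We claim that $\limsup c_k\le0$. Otherwise there are $c>0$ and a subsequence along which $c_k\ge c$ and $w_k\rightharpoonup p$. Until the claim is proved, limits are taken along this subsequence.

From $c_k\ge0$ we get $(1-\alpha_k)d_k=O(\alpha_k)$, so $d_k\to0$. By (B2) and (7),
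$$u_k-w_k\to0,\qquad u_k-T_iz_{k,i}\to0,\qquad\hat y_{k,i}-w_k\to0.$$
By (17) and (A1),
$$(\gamma_i-\rho_i)v_{k,i}=\nabla g(w_k)-\nabla g(z_{k,i})\to0.$$
It follows that
$$v_{k,i}\to0,\qquad y_{k,i}-w_k\to0,\qquad z_{k,i}-w_k\to0. \tag{23}$$
So $p$ is an asymptotic zero of each $A_i$, and hence a zero by Lemma 4.4. Also $z_{k,i}\rightharpoonup p$ and $z_{k,i}-T_iz_{k,i}\to0$, so $p\in F(T_i)$. Thus $p\in\Gamma$.

Since $x_{k+1}\rightharpoonup p$ and $P_g(\cdot,x_0)$ is weakly lower semicontinuous,
$$c\le\limsup c_k\le P_g(\bar x,x_0)-P_g(p,x_0)\le0.$$
This contradiction proves the claim.

Lemma 2.6 now gives $a_k\to0$, and $x_k\to\bar x$ by (7). □

In Hilbert spaces we can also bound the work and dispense with the input constants.

**Corollary 4.6** *Let $\mathcal X$ be a Hilbert space, $g=\frac12\|\cdot\|^2$, $\eta=1$ and $\mu=1/5$. Assume (A2), (A4), (A5) and Assumption B. Suppose that each $A_i$ satisfies (5) and (6) for some $\rho\ge0$ and $\theta\in[0,1)$, and put $K=(1-\theta^2)^{-1/2}$.*

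*(i) Take $\rho_i=\rho$, $K_i=K$ and $\gamma_i=\gamma>0$ with $\gamma\ge2\rho$. Then $x_k\to\Pi_\Gamma(x_0)$. Each call in Step 2 performs at most*
$$32\,(1+25K\gamma L_i)^{10K} \tag{24}$$
*forward–backward steps (12).*

*(ii) If $\rho$ and $\theta$ are unknown, choose any positive sequence $t_k\to\infty$ and use $\rho_i=t_k$, $\gamma_i=2t_k$ in iteration $k$. Start with $K_i=1$. Whenever a candidate $(y^5,v^5)$ is rejected at any level, double $K_i$ and restart the current call $\mathcal S_0(w_k,0)$. Then only finitely many restarts occur, and $x_k\to\Pi_\Gamma(x_0)$.*

*Proof* (i) Convergence follows from Lemma 2.4 and Theorem 4.5.

We show that a candidate $(y^5,v^5)$, if reached in $\mathcal S_j(x,\omega)$, is accepted. Let $p$ be the zero of $A+s_{j+1}I-\omega'$ and put $D=\|x-p\|$. By (20),
$$\|x^4-x^5\|\le\tfrac3{32}D,\qquad\|x-y^5\|\ge\tfrac{63}{64}D.$$
Hence (19) gives
$$\|e^5\|\le\frac{\lambda_j}{10\lambda_{j+1}}\|x-y^5\|.$$
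For $j\ge1$, we have $\lambda_j/\lambda_{j+1}=\kappa\le6/5$ and $\hat y^5=y^5$, so (15) holds.

For $j=0$, we have $\lambda_0/\lambda_1\le1/5$, so $\|e^5\|\le0.02\|x-y^5\|$. Moreover,
$$x-\hat y^5=(1-\rho/\gamma)(x-y^5)-(\rho/\gamma)e^5$$
has norm at least $0.49\|x-y^5\|$. Again (15) holds.

Thus each call makes at most five recursive calls. Put $Q=1+25K\gamma L_i$ and $d=1+\lceil\log Q/\log\kappa\rceil$. Then $\lambda_dL_i\le1/5$, so calls at level $d$ make none. Since $\log\kappa\ge1/(6K)$, the number of steps (12) is at most
$$\sum_{j=0}^d5^j\le\tfrac{125}4\,Q^{6K\log5}\le32\,Q^{10K}.$$

(ii) Every attempt is finite, because it has finite depth and at most five branches at each node. The acceptance of $(y^5,v^5)$ used only (S) and $\gamma_i\ge2\rho_i$. By Lemma 2.4(ii), no restart occurs once $K_i\ge K$.

Lemma 4.1 uses only the acceptance test. Hence (21) and (22) hold as soon as $t_k\ge\rho$. The relations (23) follow as before, now from
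$$w_k-z_{k,i}=t_kv_{k,i}=\hat y_{k,i}-y_{k,i}.$$
Lemma 4.4 is a statement about $A_i$ alone, and it holds by the choice of parameters in (i). The rest of the proof of Theorem 4.5 is unchanged. □

## 5 Application

We apply Corollary 4.6 to saddle functions that need not be convex in the first variable or concave in the second. Let $\mathcal H$ be a Hilbert space and
$$f(x,y)=\langle Bx,y\rangle+\varphi(x,y),\qquad x,y\in\mathcal H,$$
where $B$ is a bounded invertible linear operator and $\varphi$ is differentiable.

**Theorem 5.1** *Suppose that $\nabla\varphi$ is $a$-Lipschitz with $a<\sigma:=\|B^{-1}\|^{-1}$. Then $f$ has exactly one stationary point. Under Assumption B, the method of Corollary 4.6(ii) with $m=1$, $M_1=0$, $T_1=I$ and $N_1=(\nabla_xf,-\nabla_yf)$ converges strongly to it.*

*Proof* Write $N_1=S+E$, where $S(x,y)=(B^*y,-Bx)$ and $E$ is $a$-Lipschitz. The operator $S$ is skew and invertible, with $\|Sh\|\ge\sigma\|h\|$. Since $-S^{-1}E$ is a contraction, $N_1$ has a unique zero.

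Let $h$ be the difference of two points, and let $d$ be the difference of their images under $N_1$. For $s\ge0$,
$$\|sh+d\|\ge\big(\sqrt{s^2+\sigma^2}-a\big)\|h\|\ge s\sqrt{1-a^2/\sigma^2}\,\|h\|,$$
where the second step is the Cauchy–Schwarz inequality in $\mathbb R^2$. By Lemma 2.4(ii), (6) holds with $\theta=a/\sigma$.

Taking $s=0$ gives $\|d\|\ge(\sigma-a)\|h\|$. Therefore
$$\langle h,d\rangle\ge-a\|h\|^2\ge-a(\sigma-a)^{-2}\|d\|^2,$$
which is (5). Corollary 4.6 applies. □

The method uses only gradients of $f$, and $\|B\|$ is unrestricted. For instance, take $a>0$, $\varphi=\frac a2(\|y\|^2-\|x\|^2)$ and $B=\operatorname{diag}(\sigma,\Lambda)$ with $\Lambda\ge\sigma$. The least admissible $\rho$ is $a/(a^2+\sigma^2)$, while $L\ge\Lambda$. So $\rho L$ can be arbitrarily large.

## 6 Examples and lower bounds

The first example shows that Theorem 4.5 also covers nonmonotone problems outside Hilbert spaces.

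**Example 6.1** Let $\mathcal X=\ell_p$ with $1<p<2$, and let $g=\frac12\|\cdot\|^2$. Then (A1) holds with $\eta=p-1$ (see [4]). Take $M=0$ and
$$Nx=Sx-\tfrac\eta{21}\big[1-\|x-2e_1\|\big]_+e_1,\qquad Sx=(-x_2,x_1,-x_4,x_3,\dots).$$
Since $N0=0$ and $\langle2e_1,N(2e_1)\rangle<0$, the operator $N$ is not monotone. However, $N+\frac1{21}\nabla g$ is monotone, so (H) holds with $\gamma=14$.

On the ball $U=\{y:\|y-2e_1\|\le1\}$ we have $\|Ny\|\ge y_1\ge1$. Outside $U$ we have $N=S$. As $S$ is linear and injective, $0$ is the only asymptotic zero.

We check (10) with $\rho=7$. Put $v=Ny$ and $\hat y=\nabla g^*(\nabla g(y)+7v)$, so that
$$\langle\hat y,v\rangle\ge\langle y,v\rangle+\tfrac\eta7\|\hat y-y\|^2.$$
Outside $U$, $\langle y,v\rangle=0$. On $U$, $\langle y,v\rangle\ge-\eta/7$, $\|y\|\le3$ and $\|\hat y\|\ge4$. In both cases $\langle\hat y,v\rangle\ge0$, so (A3) holds.

The next example shows that $\theta<1$ is essential. It also shows that the inequality $\rho\ell<1$ implicit in case (H) cannot be relaxed to $\rho\ell\le1$.

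**Example 6.2** *Let $\mathcal H$ be a nonseparable Hilbert space and $M=0$. For every deterministic method that accesses $N$ through a sequence of evaluations, there is an affine isometry $N$ whose unique zero is not a weak cluster point of the iterates.*

Any such $N$ satisfies (5) and (6) with $\rho=\theta=L=1$, and $N+I$ is monotone.

*Proof* Fix a unit vector $e$ and a linear isometry $V:\mathcal H\to e^\perp$. Run the method on $x\mapsto Vx-e$. There are only countably many queries and iterates, so some unit vector $p$ is orthogonal to all of them. Define
$$Nx=V(x-\langle x,p\rangle p)+(\langle x,p\rangle-1)e.$$
This is an affine isometry with $Np=0$, and $Nx=Vx-e$ on $p^\perp$. The method therefore has the same run on $N$, and all its iterates lie in $p^\perp$. □

Finally we consider the exponent in (24). A *linear-span method* starts at $0$ and keeps its queries and outputs in the span of the values of $N$ already obtained. The reduction to polynomials below is classical [8, 17].

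**Example 6.3** *Let $\rho L\ge2$, $\theta\in[0,1)$, $K=(1-\theta^2)^{-1/2}$ and $1\le n\le(\rho L)^{2K/3}/70$. There is an affine $L$-Lipschitz operator $N$ on a Hilbert space with the following properties. It satisfies (5) and (6), and it has a unique zero $p$, with $\|p\|=1$. Every output $x$ of a linear-span method after $n$ evaluations satisfies*
$$\|x-p\|\ge\tfrac12,\qquad\|Nx\|\ge\tfrac1{2\rho}.$$

*Proof* By scaling, assume that $L=1$. Put $a=1/\rho\le1/2$, $\phi=\arcsin(1/K)$ and $\nu=\pi/(3\phi)$. Then $\nu\ge2K/3$, so $na^\nu\le1/70$. Let
$$\Omega=\{\zeta\in\mathbb C:a\le|\zeta|\le1,\ |\arg\zeta|\le\pi-\phi\}.$$
We first prove that every complex polynomial $q$ of degree at most $n$ satisfies
$$|q(0)|\le2\max_\Omega|q|. \tag{25}$$

Normalize so that $\max_\Omega|q|=1$. By Bernstein's growth inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^n$ at every $w\in\mathbb C$. Since $[\frac12,1]\subset\Omega$, this gives $\log|q|\le n\log15\le3n$ on the unit disk.

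Let $H=\max_{|\zeta|\le a}[\log|q(\zeta)|]_+$. On the region $a<|\zeta|<1$, $|\arg(-\zeta)|<\phi$, consider the harmonic function
$$2\cos\big(\nu\arg(-\zeta)\big)\big(3n|\zeta|^\nu+Ha^\nu|\zeta|^{-\nu}\big).$$
The cosine is at least $1/2$. So this function dominates the subharmonic function $\log|q|$ on the boundary of the region, and hence inside it.

The circle $|\zeta|=4^{1/\nu}a<1$ lies in the union of this region and $\Omega$. On it, therefore, $\log|q|\le24na^\nu+H/2$. The maximum principle gives $H\le48na^\nu<\log2$, which proves (25).

By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q(0)$ is represented by a complex measure on $\Omega$ of total variation at most $2$. Let $\varpi$ be its variation, normalized to a probability measure. Then
$$|q(0)|\le2\|q\|_{L^2(\varpi)}\qquad(\deg q\le n).$$

Regard $L^2(\varpi;\mathbb C)$ as a real Hilbert space, and set $(Nx)(\zeta)=\zeta(x(\zeta)-1)$. This operator is $1$-Lipschitz, and its unique zero is $p\equiv1$. The bound $|\zeta|\ge1/\rho$ gives (5). The bound $|1+t\zeta|\ge\sin\phi$ for $t>0$ gives (6), by Lemma 2.4(ii).

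By induction, any output after $n$ evaluations has the form $x=1-q$ with $\deg q\le n$ and $q(0)=1$. Thus $\|x-p\|=\|q\|\ge1/2$ and $\|Nx\|\ge\|q\|/\rho\ge1/(2\rho)$. □

For comparison, take any $L$-Lipschitz $N$ that satisfies (5) and (6) and has a zero $p$ of norm $1$. The call $\mathcal S_0(0,0)$ with $M=0$ and $\gamma=6\rho$ is a linear-span method. By (17) and (18), its output satisfies $\|Ny\|=\|z\|/(5\rho)\le2/(5\rho)$. So the worst-case number of evaluations that linear-span methods need to bring the residual below $1/(2\rho)$ lies between
$$\tfrac1{70}(\rho L)^{2K/3}\qquad\text{and}\qquad64\,(1+150K\rho L)^{10K}.$$

## 7 Conclusion

Replacing step size reduction by recursion extends the strong convergence result of [18] to weak Minty operators satisfying (H) or (S), without weak sequential continuity of $\nabla g$. In Hilbert spaces, any finite cohypomonotonicity modulus is admissible under the angle bound (6). That bound cannot be dropped, and the degree of the resulting polynomial cost has the optimal order among linear-span methods.

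Two limitations remain. In general Banach spaces the constants in (A3) must be supplied, and we prove that each step terminates without bounding its cost. In Hilbert spaces the exact degree, between $2K/3$ and $10K$, is left open.
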